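# Classifying the Frankl-Complete Set Families on $n$ Points Requires $2^{2^n/n^{1/2+o(1)}}$ Characteristic Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family $F$ is *Frankl-complete* (FC) if every union-closed family containing $F$ has an element of $\bigcup F$ in at least half of its members. Marić, Vučković and Živković classified all families over six points by covering them with 197 minimal FC-families and 115 maximal nonFC-families. We determine how such a classification grows. Over $n$ points, the shortest possible FC list and the shortest possible nonFC list both have length $2^{2^n/n^{1/2+o(1)}}$. Up to the $o(1)$ term, this is the number of all union-closed families. Already for $n=12$, both lists must have more than $10^{37}$ entries. The proofs rest on a reduction of Poonen's criterion to one isoperimetric inequality for each element.

## 1. Introduction

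*Frankl's conjecture* asserts that a finite union-closed family with a nonempty member has an element lying in at least half of its members (see the survey [5]). One approach looks for subfamilies that force such an element to be among their own points. These are the *FC-families*. A singleton or a pair is enough for this, while a single triple is not.

Marić, Vučković and Živković [12] settled the FC-status of every family over six points by means of two lists of *characteristic families*. A family is FC if its union-closure contains a copy of one of 197 listed FC-families. Otherwise, apart from the empty set, it lies in a copy of one of 115 listed nonFC-families. Thus 312 families describe all $2^{64}$. The authors expect seven points to be feasible, and eight to be beyond their method.

We ask how short such lists can be, whatever method is used to find them. Let $\mathrm{fc}(n)$ and $\mathrm{nfc}(n)$ be the least possible lengths of the two lists when all families, including the listed ones, are over $n$ points (Definition 2). Listing every union-closed family gives an upper bound. Our main result says that, on a doubly logarithmic scale, almost nothing can be saved.

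**Theorem 1.** *There is a constant $C$ such that, for all large $n$, both $q=\mathrm{fc}(n)$ and $q=\mathrm{nfc}(n)$ satisfy*
$$e^{-C(\ln\ln n)^2}\binom n{\lfloor n/2\rfloor}\ \le\ \log_2 q\ \le\ (1+o(1))\binom n{\lfloor n/2\rfloor}.$$
*The same holds when $q$ is the number of non-isomorphic minimal FC-families, or of non-isomorphic maximal nonFC-families, over $n$ points. The largest number of members of a minimal FC-family over $n$ points lies between the same two bounds as $\log_2q$.*

In particular, $\log_2\log_2 q=n-\frac12\log_2 n+O((\ln\ln n)^2)$. A simpler construction shows that the explosion happens early.

**Theorem 2.** $\mathrm{fc}(12)>10^{37}$ *and* $\mathrm{nfc}(12)>10^{37}$.

**Overview of the paper.** Sections 2 and 3 fix notation and recall known results. Section 4 gives a criterion that decides the FC-status of large families by hand. Section 5 turns families with many independent switches into lower bounds. Section 6 constructs such families for $n=12$, and Section 7 for large $n$. Section 8 lists open questions.

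**Related work.** Poonen [14] characterized FC-families by weight functions, and Morris [13] classified them on five points. Pulaj [15] gave an algorithm for the status of a single family. The number of $k$-sets that force a family to be FC was studied in [13, 16, 17]. We know of no earlier estimate for the growth of the lists in [12].

Morris tested weights against $n$ particular union-closed families, one for each element. Pulaj showed that these tests do not suffice in general ([15], see also [17, Section 5]). Our Theorem 3 enlarges them to a sufficient set of tests. Its proof uses the description of non-members of a union-closed family by their *roots*, as in Balla, Bollobás and Eccles [2], and edge boundaries in the cube, as in Karpas [10]. The upper bound in Theorem 1 is the known count of union-closed families [1, 6]. Our contribution is the lower bound.

## 2. Background and notation

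We write $[n]=\{1,\dots,n\}$, $S+j=S\cup\{j\}$ and $S-j=S\setminus\{j\}$. The power set of $I$ is $\operatorname{pow} I$. A *down-set* is a family closed under taking subsets, and an *up-set* is the complement of a down-set. Besides standard estimates for the binomial distribution, we use the following results.

* **(R1)** (Lovász's form of the Kruskal–Katona theorem [11].) If a down-set has $\binom xk$ members of size $k$, with $x\ge k$ real, then it has at least $\binom xj$ members of each size $j\le k$.
* **(R2)** (Bollobás and Thomason [4].) If $f_k$ is the fraction of the $k$-subsets of $I$ that lie in a given down-set, then $f_j\ge f_k^{j/k}$ for $1\le j\le k$.
* **(R3)** (Harris [8].) If $f$ is decreasing and $v$ is increasing on $\operatorname{pow}I$, then $\mathbb E[fv]\le\mathbb Ef\cdot\mathbb Ev$ for the uniform measure.
* **(R4)** (Harper [7]; Hsieh and Kleitman [9].) Call a ranked poset *normal* if, for each down-set, the fraction of rank $k$ that it occupies is non-increasing in $k$. A product of two normal posets with log-concave rank sizes is normal. The subsets of $I$ of size at most $s$ form a normal poset with log-concave rank sizes.
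* **(R5)** (Baranyai [3].) If $k$ divides $n$, the $k$-subsets of $[n]$ can be split into classes, each of which is a partition of $[n]$.
* **(R6)** (Alekseev [1]; Burosch et al. [6].) The number of union-closed families over $[n]$ is $2^{(1+o(1))\binom n{\lfloor n/2\rfloor}}$.

Short arguments are given in place, and the remaining proofs are in the Appendix. No proof depends on a computer search.

## 3. Basic notions

### 3.1. FC-families and shares

A family is *over* $[n]$ if its members are subsets of $[n]$. The *closure* $\langle F\rangle$ consists of the unions of nonempty subfamilies of $F$.

**Definition 1.** A family $F$ is an *FC-family* if, for every finite union-closed $F'\supseteq F$, some element of $\bigcup F$ lies in at least half of the members of $F'$. Otherwise it is a *nonFC-family*.

Superfamilies of FC-families are FC. Taking the closure, or adding the empty set, does not change the status [12, Section 3].

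A *weight function* is a nonnegative real function $w$ that is not identically zero. Put $w(S)=\sum_{i\in S}w(i)$. The *share* of $S\subseteq I$ is $\bar w_I(S)=2w(S)-w(I)$, and the share of a family is the sum of the shares of its members. We omit $I$ when $I=[n]$.

Let $\bigcup F=[n]$. A *union-closed extension* of $F$ is a union-closed family $F'$ over $[n]$ such that $A\cup A'\in F'$ for all $A\in F$ and $A'\in F'$. It need not contain $F$.

**Proposition 1** (Poonen [14]). *A family $F$ with $\bigcup F=[n]$ is FC if and only if, for some weight function on $[n]$, all its union-closed extensions have nonnegative share.*

### 3.2. Covering

The notions of covering, minimality and maximality are those of [12].

**Definition 2.** A family $F$ is *FC-covered* by $F_c$ if $\langle F\rangle$ contains an isomorphic copy of $F_c$. It is *nonFC-covered* by $N_c$ if $\langle F\rangle\subseteq\langle N_c'\rangle\cup\{\emptyset\}$ for some isomorphic copy $N_c'$ of $N_c$.

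The number $\mathrm{fc}(n)$ is the least size of a collection of FC-families over $[n]$ such that every FC-family over $[n]$ is FC-covered by one of them. The number $\mathrm{nfc}(n)$ is defined in the same way for nonFC-families and nonFC-covering.

A family is *irreducible* if no member is a union of other members. An FC-family is *minimal* if it is irreducible and no proper subfamily is FC. A nonFC-family over $[n]$ is *maximal* if it is union-closed and adding any new subset of $[n]$ makes it FC.

Every FC-family contains a minimal one, and every nonFC-family lies in a maximal one. So the numbers of these families, up to isomorphism, are at least $\mathrm{fc}(n)$ and $\mathrm{nfc}(n)$ respectively.

Distinct irreducible families have distinct closures [12, Lemma 1]. Hence both numbers are at most the number of union-closed families. So is $2^{|F|}$ for irreducible $F$, because all subfamilies of $F$ are irreducible. By (R6), this proves all the upper bounds in Theorem 1.

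## 4. Proving that a family is FC or nonFC

### 4.1. Boundaries

**Definition 3.** Let $w$ be nonnegative on $I$. The *upper boundary* of $P\subseteq\operatorname{pow}I$ is
$$\partial P=\sum_{T\in P}\ \sum_{j\in I\setminus T,\ T+j\notin P}w(j).$$
The *isoperimetric constant* $h_w(D)$ of a down-set $D\subseteq\operatorname{pow}I$ is the minimum of $\partial E/|E|$ over nonempty down-sets $E\subseteq D$. It is $\infty$ if $D$ is empty.

For families on disjoint ground sets, $D\times D'$ denotes $\{T\cup T':T\in D,\ T'\in D'\}$. For nonempty $I$, put $Q_I=\operatorname{pow}I\setminus\{I\}$.

**Proposition 2.**

1. *For a down-set $E\subseteq \operatorname{pow} I$ we have $\partial E=-\bar w_I(E)$. Also $h_w(\operatorname{pow}I)=0$, and $h_w(D)$ is non-decreasing in $w$.*
2. *Both $\partial D/|D|$ and $h_w(D)$ are additive over products of nonempty down-sets.*
3. *We have $\partial Q_I=w(I)$. If $w$ is constant on $I$, or its values on $I$ are $(2,1)$ or $(2,1,1)$, then $h_w(Q_I)=w(I)/(2^{|I|}-1)$.*

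The constant $h_w(D)$ also controls subfamilies that are not down-sets.

**Lemma 1.** *If $D$ is a nonempty down-set, then $\partial P\ge h_w(D)\,|P|$ for every $P\subseteq D$.*

### 4.2. One inequality for each element

For a family $F$ over $[n]$ and $i\in[n]$, define the down-set
$$D_i(F)=\{T\subseteq[n]-i:\ \text{no }A\in F\text{ satisfies }i\in A\subseteq T+i\}.$$
Its boundaries are taken in $\operatorname{pow}([n]-i)$.

**Theorem 3.** *A family $F$ with $\bigcup F=[n]$ is FC if and only if some weight function $w$ on $[n]$ satisfies*
$$w(i)\le h_w(D_i(F))\qquad\text{for all }i\in[n].\tag{1}$$

**Example 1.** Let $F=\{\{1,2,3\},\{1,4,5\},\{1,6,7\}\}$ and $w=(2,1,\dots,1)$. Proposition 2 gives $h_w(D_1)=3\cdot\frac23=2$, and $h_w(D_i)=1$ for $i>1$. So $F$ is FC, as Vaughan [18] first proved.

## 5. Counting characteristic families

Both lower bounds come from families with many optional parts, where the status is governed by the number of parts present.

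**Lemma 2.** *Let $F_0,G_1,\dots,G_N$ be pairwise disjoint families over $[n]$ with $\bigcup F_0=[n]$. Assume that $F_X=F_0\cup\bigcup_{i\in X}G_i$ is union-closed for every $X\subseteq[N]$. Let $0\le b<a\le N$ be integers such that $F_X$ is nonFC for $|X|\le b$ and FC for $|X|\ge a$. Then*
$$n!\,\mathrm{fc}(n)\ge\binom Na\Big/\binom{N-b-1}{N-a},\qquad n!\,\mathrm{nfc}(n)\ge\binom Nb\Big/\binom{a-1}b .$$
*Moreover, some minimal FC-family over $[n]$ has more than $b$ members.*

## 6. FC(12) families

By (R5), the 495 four-element subsets of $[12]$ split into 165 partitions of $[12]$. Let $G_i$ consist of the complements of the three sets in the $i$-th partition. Let $F_0$ consist of all subsets of $[12]$ with at least nine elements. Every $F_X$ is then union-closed.

**Lemma 3.** *For $X\subseteq[165]$, the family $F_X$ is FC if and only if $|X|\ge62$.*

*Proof of Theorem 2.* Apply Lemma 2 with $a=62$ and $b=61$. We have $\binom{165}{62}>\binom{165}{61}>10^{46}$ and $12!<10^9$. ∎

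## 7. FC($n$) families

For Theorem 1 we need almost $2^n/\sqrt n$ optional sets, which is close to the size of a largest antichain. We let one heavy element $\alpha$ decide the FC-status, and give almost all other elements weight $n^{-1/2+o(1)}$. The down-set $D_\alpha$ can then have its boundary near the middle of the cube.

The main task is to force the other weights to be this small, while still allowing a large fraction of all sets as members. A chain of blocks reduces the weight geometrically. About $\log_2\log_2 n$ levels of blocks then pass the small weight on to all remaining elements.

From now on $n$ is large. All asymptotic estimates are uniform in the other variables.

### 7.1. Blocks and parents

Put
$$\theta=\tfrac7{15},\quad K=\lceil640\ln n\rceil,\quad r=\lceil\log_2\log_2n\rceil,\quad m_j=\max\{K,\lceil n^{2^{-j}}\rceil\}\quad(1\le j\le r).$$
Thus $m_1=\lceil\sqrt n\rceil$, $m_r=K$ and $m_{j+1}\ge\sqrt{m_j}$. Let $L$ be the largest integer with $\theta^{L-1}\ge(\ln n)^2/\sqrt n$. Then $L=\Theta(\ln n)$.

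Partition $[n]$ into a triple $B_0=\{\alpha,\beta,\beta'\}$ and two sets $Y$ and $Z$. The set $Y$ is a disjoint union of four-element *blocks*. These form a *chain* $B_1,\dots,B_L$ and *levels* $Y_1,\dots,Y_r$, where $Y_j$ is a union of $m_j$ blocks. Write $Y_0=Z$, $V=Y\cup Z$ and $m=|Z|=n-O(\sqrt n)$. A subset of $V$ is written $S=(y,z)$, with $y\subseteq Y$ and $z\subseteq Z$.

**Definition 4.** Each $x\in V$ has the following *parents*.

| Position of $x$ | Parents of $x$ |
|---|---|
| $B_k$, $1\le k<L$ | $B_{k-1}$ and $B_L$ |
| $B_L$ | $B_{L-1}$ |
| $Y_r$ | $B_L$ |
| $Y_{j-1}$, $1\le j\le r$ | $K$ distinct blocks of $Y_j$, depending on $x$ |

The family $G$ consists of $B_0$, all blocks, and all sets $B+x$ where $B$ is a parent of $x$.

A set $y\subseteq Y$ *enables* $x\in V$ if it contains a parent of $x$ or a block containing $x$. We write $Z(y)$ for the set of elements of $Z$ enabled by $y$. For $S=(y,z)$, we write $S^*=(y^*,z\cap Z(y))$ for the set of elements of $S$ enabled by $y$.

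The set $S^*$ is the union of the members of $G$ contained in $S$. The sets $y$ and $y^*$ contain the same blocks.

**Definition 5.** A set $y\subseteq Y$ is *typical* if the following holds for every $1\le j\le r$. Whenever $y'\subseteq y$ and $d=|y\setminus y'|<m_j/64$, the set $y'$ enables all but at most $d$ elements of $Y_{j-1}$.

Taking $d=0$ shows that a typical set enables all of $Z\cup Y_1\cup\dots\cup Y_{r-1}$.

**Lemma 4.** *The parents can be chosen so that all but a fraction $n^{-4}$ of the subsets of $Y$ are typical.*

We fix such a choice.

### 7.2. Weights

Let $w(\alpha)=2$ and $w(\beta)=w(\beta')=1$. Give weight $c_k$ to each element of $B_k$ $(k\ge1)$, weight $u_j$ to each element of $Y_j$ $(j\ge1)$, and weight $u$ to each element of $Z$, where
$$\begin{gathered}c_1=1+\theta c_L,\qquad c_k=\theta(c_{k-1}+c_L)\ \ (1<k<L),\qquad c_L=\theta c_{L-1},\\ u_r=\theta c_L,\qquad u_j=\theta Ku_{j+1}\ \ (1\le j<r),\qquad u=\tfrac4{15}Ku_1.\end{gathered}\tag{2}$$
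The first line gives $c_k=\theta^{k-1}+c_L(\theta+\dots+\theta^k)$ for $k<L$, and $c_L=\theta^{L-1}+c_L(\theta^2+\dots+\theta^L)$. Since $\theta^2/(1-\theta)<\frac12$, there is a unique solution. It is positive, and $\theta^{L-1}\le c_L\le2\theta^{L-1}$.

The least weight is $\varepsilon=u_r$. The chain has total weight $O(1)$, and $Y_1,\dots,Y_r$ have total weight $O(u\sqrt n/K)$. Therefore
$$\varepsilon=\Theta\big((\ln n)^2/\sqrt n\big),\qquad\varepsilon\le u\le K^r\varepsilon,\qquad w(Y)=o(u\sqrt n).\tag{3}$$
Note that $K^r=e^{O((\ln\ln n)^2)}$.

**Definition 6.** A nonempty down-set $D\subseteq\operatorname{pow}V$ is *admissible* if $S^*\in D$ implies $S\in D$. For such $D$, put
$$F(D)=\langle G\rangle\ \cup\ \{S+\alpha:\ S\in\langle G\rangle,\ S\subseteq V,\ S\notin D\}.$$
For $S\subseteq V$ and $P\subseteq\operatorname{pow}V$, put
$$g(S)=\tfrac43+\bar w_V(S),\qquad \operatorname{val}(P)=2^{-|V|}\sum_{S\in P}g(S).$$

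Each member of $\langle G\rangle$ either lies in $V$ or contains $B_0$. Since $D$ is a down-set, it follows that $F(D)$ is union-closed. Its union is $[n]$. The next lemma says that $w$ is the only weight function we need to try.

**Lemma 5.** *Let $D$ be admissible. Then $F(D)$ is FC if and only if $\operatorname{val}(E)\le0$ for every down-set $E\subseteq D$.*

### 7.3. Threshold down-sets

Let $\ell_j=\lceil2\sqrt{m_j}\rceil$, and let $[s]_\ell$ be the point of the interval $[-\ell,\ell]$ nearest to $s$.

**Definition 7.** For an up-set $U\subseteq\operatorname{pow}Y$ and an integer $t\ge m/2$, put
$$\tau(y)=\big|y^*\setminus(Y_1\cup\dots\cup Y_{r-1})\big|+\sum_{j=1}^{r-1}\big[\,|y^*\cap Y_j|-2m_j\big]_{\ell_j}+\mathbf 1_{y^*\in U},$$
$$D(t,U)=\{(y,z):\ |z\cap Z(y)|+\tau(y)\le t\}.$$

The function $\tau$ is increasing and depends only on $y^*$. It satisfies $|\tau|\le M$ for an integer $M=O(n^{1/4})$ independent of $U$. Hence $D(t,U)$ is admissible. The up-set $U$ serves only for fine tuning.

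Put $p_k=\binom mk2^{-m}$ and $\nu=1/(\sqrt n\ln n)$.

**Lemma 6.** *There are $U$ and $t$, with $m/2+2\sqrt m\le t\le m/2+\sqrt{m\ln m}+1$, such that*
$$\nu\le\operatorname{val}(D(t,U))\le\nu+n^{-2}\qquad\text{and}\qquad um\,p_t=\tfrac83+o(1).$$

Fix these $t$ and $U$, and write $D=D(t,U)$. Put $\gamma=u(2t-m)$ and $\kappa=\gamma p_t$. Lemma 6 and (3) give
$$\gamma\le e^{O((\ln\ln n)^2)},\qquad n^{-1/2}\le\kappa=O\big(\sqrt{(\ln n)/n}\big),\qquad\kappa\ln n=o(\varepsilon).\tag{4}$$

**Definition 8.** A set $y\subseteq Y$ is *good* if it is typical, contains $B_L$, and satisfies $\big||y\cap Y_j|-2m_j\big|<\ell_j$ for $1\le j<r$. A *switch* is a set $(y,z)$ with $y$ good and $|z|=t-\tau(y)$.

**Lemma 7.** *Every switch $S$ is a maximal member of $D$ and satisfies $S^*=S$ and $g(S)=(1+o(1))\gamma$. There are at least $(\ln n)^{-1/2}p_t2^{|V|}$ switches.*

Consequently, for every set $X$ of switches, $D\setminus X$ is admissible and
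$$F(D\setminus X)=F(D)\cup\{S+\alpha:S\in X\}.\tag{5}$$
The key fact is that, up to a negligible error, only the whole of $D\setminus X$ has to be tested in Lemma 5.

**Lemma 8.** *Let $X$ be any set of switches. If $\operatorname{val}(D\setminus X)\le-n^{-2}$, then $\operatorname{val}(E)\le0$ for every down-set $E\subseteq D\setminus X$.*

### 7.4. The lower bound

*Proof of Theorem 1.* Put $N=3\lceil\frac23\nu2^{|V|}/\gamma\rceil$. By (4),
$$N\ge2^nn^{-1/2}e^{-O((\ln\ln n)^2)},\qquad N=(2+o(1))\frac\nu\kappa\,p_t2^{|V|}\le\frac{3}{\ln n}\,p_t2^{|V|}.$$
So Lemma 7 allows us to fix $N$ switches. For any subset $X$ of them,
$$\operatorname{val}(D\setminus X)=\nu\,\big(1-2|X|/N+o(1)\big).$$
If $|X|\le N/3$, this is positive, and $F(D\setminus X)$ is nonFC by Lemma 5. If $|X|\ge2N/3$, it is less than $-n^{-2}$, and $F(D\setminus X)$ is FC by Lemmas 8 and 5.

By (5), Lemma 2 applies with $F_0=F(D)$, one part $\{S+\alpha\}$ for each fixed switch $S$, $a=2N/3$ and $b=N/3$. Both quotients in that lemma are at least $(3/2)^{N/3}$. Since $\log_2 n!=o(N)$, both $\log_2\mathrm{fc}(n)$ and $\log_2\mathrm{nfc}(n)$ are at least $N/6$. Lemma 2 also gives a minimal FC-family with more than $N/3$ members.

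As $\binom n{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n)$, the lower bounds follow. The remaining claims were shown in Section 3.2. ∎

## 8. Conclusions and Further Work

The compactness of the six-point classification does not persist. A classification by covering cannot be stored for twelve points. Asymptotically, the logarithm of its length is within a factor $n^{o(1)}$ of the logarithm of the number of all union-closed families. These bounds concern lists of characteristic families. They do not limit algorithms that test one family at a time, and they do not decide whether seven or eight points are feasible.

The factor $e^{O((\ln\ln n)^2)}$ between the bounds of Theorem 1 remains. It comes from the growth of the weights by a factor of order $\ln n$ at each of the $r$ levels. We do not know whether it can be replaced by a power of $\ln n$, or whether $\log_2\mathrm{fc}(n)$ and $\log_2\mathrm{nfc}(n)$ are $o(2^n/\sqrt n)$.

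## Appendix A. Proofs of lemmas and theorems

### A.1. Proof of Proposition 2

1. In a down-set $E$, the members avoiding $j$ outnumber those containing $j$ by exactly the number of $T\in E$ with $T+j\notin E$. Multiply by $w(j)$ and sum over $j$. The other claims are immediate.

2. We have $\partial(E\times E')=|E'|\,\partial E+|E|\,\partial E'$. This gives additivity of the ratio, and $h_w(D\times D')\le h_w(D)+h_w(D')$. For the reverse inequality, take a down-set in $D\times D'$. Apply the definition of $h_w$ to its sections in each of the two factors, and add.

3. The boundary of $Q_I$ consists of the edges entering $I$, so $\partial Q_I=w(I)$. Let $E\subseteq Q_I$ be a nonempty down-set.

   For constant weights, $\partial E\ge w(I)$ because the $|I|$-cube is $|I|$-edge-connected. For weights $(2,1)$, the four possible $E$ have ratios $3,1,2,1$. For weights $(2,1,1)$, the empty set has share $-4$. The only members of positive share are two pairs of share $2$, and each contains its own singleton of share $-2$. Hence $\partial E\ge4=w(I)$. In all three cases $Q_I$ has the least ratio. ∎

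### A.2. Proof of Lemma 1

Let $h=h_w(D)$ and $\Phi(P)=\partial P-h|P|$. Call $P$ *$j$-closed* if $T\in P$ implies $T-j\in P$. Suppose that $\Phi(P)<0$ for some $P\subseteq D$, and choose such a $P$ that is $j$-closed for as many $j$ as possible. By the definition of $h$, it is not a down-set. So it is not $j$-closed for some $j$.

Let $P_0=\{T\in P:j\notin T\}$ and $P_1=\{T-j:j\in T\in P\}$. Let $\Phi'$ be the functional $\partial(\cdot)-h|\cdot|$ on $\operatorname{pow}(I-j)$. It is submodular, because $\partial$ is the cut function of a weighted directed graph. We have
$$\Phi(P)=\Phi'(P_0)+\Phi'(P_1)+w(j)|P_0\setminus P_1|.$$
Let $P'$ and $P''$ have sections $(P_0\cup P_1,\,P_1)$ and $(P_0\cap P_1,\,P_0\cap P_1)$. Both lie in $D$. Both are $j$-closed, and both are $j'$-closed whenever $P$ is. By submodularity,
$$\Phi(P')+\tfrac12\Phi(P'')=\Phi'(P_0\cup P_1)+\Phi'(P_0\cap P_1)+\Phi'(P_1)+w(j)|P_0\setminus P_1|\le\Phi(P)<0.$$
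So $P'$ or $P''$ contradicts the choice of $P$. ∎

### A.3. Proof of Theorem 3

We show that (1) holds exactly when all union-closed extensions have nonnegative share. The theorem then follows from Proposition 1.

**Necessity.** Let $E\subseteq D_i(F)$ be a down-set. Put $R=\{T+i:T\in E\}$ and $F'=\operatorname{pow}[n]\setminus R$. If $A\cup A'\in R$, then whichever of $A,A'$ contains $i$ lies in $R$. So $F'$ is union-closed. It contains $F$, and is therefore a union-closed extension. Since $\operatorname{pow}[n]$ has share zero,
$$\bar w(F')=-\bar w(R)=\partial E-w(i)|E|.$$
If all these shares are nonnegative, then (1) holds.

**Sufficiency.** Assume (1), and let $F'$ be a union-closed extension. Let $W$ be the family of subsets of $[n]$ that contain a member of $F'$. For $S\in W$, let $S^\circ$ be the largest member of $F'$ inside $S$. For $A\in F'$, put
$$\Delta_A=\{T\subseteq[n]\setminus A:(A\cup T)^\circ=A\},\qquad\delta_A=|\Delta_A|\ge1.$$
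If $A\subseteq C$ are in $F'$ and $T\in\Delta_C$, then $(A\cup T)^\circ\subseteq C\cap(A\cup T)=A$. Thus $\Delta_C\subseteq\Delta_A$.

Define $\mu(S)=1/\delta_{S^\circ}$ on $W$, and $\mu=0$ elsewhere. Then $\mu$ is increasing. For each $A\in F'$, the sets with $S^\circ=A$ have total mass one. Put $R_i=\{S\in W:i\in S\setminus S^\circ\}$. Since $\bar w(S^\circ)=\bar w(S)-2w(S\setminus S^\circ)$,
$$\bar w(F')=\sum_{S\in W}\mu(S)\bar w(S^\circ)=\sum_jw(j)\sum_{S\not\ni j}\big(\mu(S+j)-\mu(S)\big)-2\sum_iw(i)\sum_{S\in R_i}\mu(S).\tag{6}$$

If $S\in R_i$, then $S-i\in D_i(F)$. Indeed, a set $A\in F$ with $i\in A\subseteq S$ would give the larger member $A\cup S^\circ$ of $F'$ inside $S$.

Apply (1) and Lemma 1 to $\{S-i:S\in R_i,\ \mu(S)>s\}$, and integrate over $s>0$. As $\mu$ is increasing, we obtain
$$w(i)\sum_{S\in R_i}\mu(S)\le\sum_{S\in R_i}\ \sum_{j\notin S,\ S+j\notin R_i}w(j)\mu(S).$$
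For fixed $S\in W$ and $j\notin S$, the number of $i$ with $S\in R_i$ and $S+j\notin R_i$ is $\rho(S,j)=|(S+j)^\circ\setminus(S^\circ+j)|$. The terms of (6) with $S\notin W$ are nonnegative. It therefore suffices to prove, for each $j$, that
$$\sum_{S\in W,\ j\notin S}\Big(\mu(S+j)-(1+2\rho(S,j))\mu(S)\Big)\ge0.\tag{7}$$

If $j\notin(S+j)^\circ$, then $(S+j)^\circ=S^\circ$ and the term vanishes. Otherwise $S=(C-j)\cup T$, where $j\in C\in F'$ and $T\in\Delta_C$ are uniquely determined. For any such $C$ and $T$, every member of $F'$ inside $S$ lies in $C-j$. So $S\in W$ if and only if $C-j\in W$, and then $S^\circ=(C-j)^\circ$.

Fix $A\in F'$. Let $\mathcal C$ be the set of $C\in F'$ with $j\in C$, $C-j\in W$ and $(C-j)^\circ=A$. Put $\rho_C=|C\setminus(A+j)|$. The terms of (7) with $S^\circ=A$, multiplied by $\delta_A$, sum to
$$\sum_{C\in\mathcal C}\big(\delta_A-(1+2\rho_C)\delta_C\big).\tag{8}$$
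For $C\in\mathcal C$, $T\in\Delta_C$ and $T'\subseteq C\setminus(A+j)$, we have $T\cup T'\in\Delta_A$. Hence $\delta_A\ge2^{\rho_C}\delta_C\ge2\rho_C\delta_C$.

*Case 1: $A+j\notin F'$.* For $C\in\mathcal C$ and $T\in\Delta_C$, the set $(A\cup T\cup\{j\})^\circ$ contains $A$ and lies in $C\cap(A\cup T\cup\{j\})=A+j$. So it equals $A$, and $T+j\in\Delta_A$. This gives $\delta_C$ further members of $\Delta_A$. Thus $\delta_A\ge(2^{\rho_C}+1)\delta_C$, and every term of (8) is nonnegative.

*Case 2: $A+j\in F'$.* Then $A+j\in\mathcal C$ and $\rho_{A+j}=0$, so (8) equals
$$\Big(\delta_A-\sum_{C\in\mathcal C}\delta_C\Big)+\sum_{C\in\mathcal C,\ C\ne A+j}(\delta_A-2\rho_C\delta_C).$$
The sets $S=(C-j)\cup T$, for $C\in\mathcal C$ and $T\in\Delta_C$, are distinct and satisfy $S^\circ=A$. So the first bracket is nonnegative. The other terms are nonnegative as shown above.

This proves (7). ∎

### A.4. Proof of Lemma 2

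Let $F_c\subseteq F_{[N]}$ be an FC-family, and put $X_0=\{i:G_i\cap F_c\ne\emptyset\}$. Then $F_c\subseteq F_{X_0}$, so $|F_c|\ge|X_0|\ge b+1$. Taking $F_c$ minimal proves the last claim.

Moreover, $F_c\subseteq F_X$ implies $X_0\subseteq X$. This holds for at most $\binom{N-b-1}{N-a}$ sets $X$ of size $a$. All $\binom Na$ families $F_X$ with $|X|=a$ must be FC-covered, and each listed family has at most $n!$ copies over $[n]$. The first inequality follows.

Now let $N_c'$ be a copy of a nonFC-family over $[n]$ such that $F_X\subseteq\langle N_c'\rangle\cup\{\emptyset\}$ for some $X$. Since $\bigcup F_X=[n]$, this copy is itself over $[n]$. Let $X_1$ be the union of all such $X$. Then $F_{X_1}\subseteq\langle N_c'\rangle\cup\{\emptyset\}$, so $F_{X_1}$ is nonFC and $|X_1|\le a-1$. Thus the copy covers at most $\binom{a-1}b$ of the $\binom Nb$ families $F_X$ with $|X|=b$. The second inequality follows. ∎

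### A.5. Proof of Lemma 3

Put $s=165-|X|$. Each element lies in two members of each $G_i$, and hence in exactly $2s$ of the eight-element sets missing from $F_X$. So $D_i(F_X)$ consists of all subsets of $[12]-i$ of size at most six, together with $2s$ sets of size seven.

For any weights and any down-set $E\subseteq D_i(F_X)$,
$$w(i)|E|-\partial E=\sum_{T\in E}\bar w(T+i).\tag{9}$$
For unit weights this is $\sum_{T\in E}(2|T|-10)$. When $E=D_i(F_X)$ it equals $8s-824$, because $\sum_{j\le6}\binom{11}j(2j-10)=-824$.

**Let $s\ge104$.** Take any weight function, put $E=D_i(F_X)$ in (9), and sum over $i$. The result is $\sum_{S\notin F_X}|S|\,\bar w(S)$. The non-members of each size cover all elements equally often, so this sum depends only on $w([12])$. It therefore equals $w([12])(8s-824)>0$. Hence (1) fails, and $F_X$ is nonFC.

**Let $s\le103$.** We show that (9) is at most zero for unit weights. This is clear if $E$ has no member of size six. Otherwise let it have $\binom x6$ such members, where $6\le x\le11$. By (R1), it has at most $\binom x7$ members of size seven, and at least $\binom xj$ of each size $j<6$. So (9) is at most
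$$4\min\Big\{206,\binom x7\Big\}+\psi(x),\qquad\psi(x)=2\binom x6-2\binom x4-4\binom x3-6\binom x2-8x-10.$$
We have $\psi(11)=-824$, $\psi(10.5)<-856$ and $\binom{10.5}7<203$.

The ratio $\big(4\binom x7+\psi(x)\big)/\binom x6$ is non-decreasing for $x\ge6$, term by term, and it is negative at $10.5$. This settles $x\le10.5$.

On $[10.5,11]$, the second derivative of $\binom x6$ exceeds $161$, while those of $\binom x4$, $\binom x3$ and $\binom x2$ are at most $45$, $10$ and $1$. So $\psi$ is convex there, and $\psi\le-824=-4\cdot206$. This settles the remaining $x$. By Theorem 3, $F_X$ is FC. ∎

### A.6. Proof of Lemma 4

Choose the $K$-element sets of parents uniformly and independently, and choose $y\subseteq Y$ uniformly. Fix $j$. Each block lies in $y$ with probability $1/16$. By Chernoff's inequality, $y$ contains fewer than $m_j/32$ blocks of $Y_j$ with probability at most $e^{-m_j/128}\le n^{-5}$.

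Condition on a set $y$ that contains at least $m_j/32$ of them. Suppose that Definition 5 fails for this $j$ and some $d<m_j/64$. Then there are $d$ blocks of $Y_j$, and $d+1$ elements of $Y_{j-1}$, such that no other block inside $y$ is a parent of any of these elements. There are at least $m_j/64$ such other blocks in $Y_j$. The parents of a given element avoid them with probability at most $(63/64)^K\le n^{-10}$. So the failure has probability at most
$$\sum_{d\ge0}n^{2d+1}n^{-10(d+1)}\le2n^{-9}.$$
Summing over $j$, the probability that $y$ is not typical is at most $n^{-4}$. Some choice of parents therefore attains this bound. ∎

### A.7. Proof of Lemma 5

For $x\ne\alpha$, let $\mathcal I(x)$ consist of the parents of $x$, together with $B-x$ if $x$ lies in a set $B$ that is a block or $B_0$. (The elements $\beta,\beta'$ have no parents.) The sets in $\mathcal I(x)$ are pairwise disjoint.

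Every member of $F(D)$ containing $x$ contains $I+x$ for some $I\in\mathcal I(x)$, and all the sets $I+x$ are members. Hence $D_x(F(D))$ is the product of the $Q_I$, for $I\in\mathcal I(x)$, and a full power set. Each $I$ is covered by Proposition 2(3), so
$$h_w(D_x(F(D)))=\sum_{I\in\mathcal I(x)}\frac{w(I)}{2^{|I|}-1}=w(x).\tag{10}$$
To check the last equality, note that for $x\in Y$ its own block contributes $\frac37w(x)$. A parent block with element weight $c$ contributes $\frac4{15}c=\frac47\theta c$, and the parent $B_0$ contributes $\frac47$. So for $x\in V$ the equalities (10) are exactly the equations (2). For $\beta$ and $\beta'$ both sides equal $1$.

By admissibility, $S\subseteq V$ lies outside $D$ exactly when it contains a member of $\langle G\rangle$ that lies outside $D$. Therefore $D_\alpha(F(D))=Q_{\{\beta,\beta'\}}\times D$, and its constant is $\frac23+h_w(D)$. So $w$ satisfies (1) if and only if $h_w(D)\ge\frac43$. By Proposition 2(1), this is the condition in the lemma.

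It remains to show that if some weight function $w'$ satisfies (1), then so does $w$. Scale $w'$ so that $\max_xw'(x)/w(x)=1$. For $x\ne\alpha$, testing (1) on the whole of $D_x(F(D))$ gives
$$w'(x)\le\sum_{I\in\mathcal I(x)}\frac{w'(I)}{2^{|I|}-1}.$$
Compare this with (10). If $w'(x)=w(x)$, then $w'=w$ on every $I\in\mathcal I(x)$. Starting from any element other than $\alpha$, such steps reach $\alpha$: they lead through the levels to $B_L$, and along the chain to $B_0$. Hence $w'(\alpha)=2$, and
$$2\le h_{w'}(D_\alpha(F(D)))\le h_w(D_\alpha(F(D))).$$
So $w$ satisfies (1), and Theorem 3 completes the proof. ∎

### A.8. Proof of Lemma 6

We have $g(y,z)=\frac43+\bar w_Y(y)+u(2|z|-m)$. By (3), $|g|\le n$ and $u\sqrt m\to\infty$, and
$$g(y,z)=(1+o(1))\,u(2|z|-m)>0\qquad\text{whenever }|z|\ge m/2+\sqrt m.\tag{11}$$
Let $t_0=\lceil m/2+2\sqrt m\rceil$ and $t_1=\lceil m/2+\sqrt{m\ln m}\rceil$, and let $t_0\le t\le t_1$. We use
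$$\sum_{k>s}p_k(2k-m)=(m-s)p_s,\qquad p_k=(1+o(1))p_t\ \text{ for }|k-t|\le M+1.\tag{12}$$
The first formula telescopes. The second holds because $p_{k+1}/p_k=1-O(\sqrt{(\ln m)/m})$ in this range, and $M=O(n^{1/4})$.

Every $(y,z)$ outside $D(t,U)$ has $|z|>t-M$. Every $(y,z)$ with $y$ typical and $|z|>t+M$ lies outside $D(t,U)$. Since $\operatorname{val}(\operatorname{pow}V)=\frac43$, formulas (11) and (12) and Lemma 4 give
$$\operatorname{val}(D(t,U))=\tfrac43-(\tfrac12+o(1))\,um\,p_t.\tag{13}$$
At $t=t_0$ we have $p_t=\Theta(m^{-1/2})$, so this tends to $-\infty$. At $t=t_1$ we have $p_t\le m^{-2}$, so it tends to $\frac43$.

Now $D(t-1,\emptyset)=D(t,\operatorname{pow}Y)$. We can therefore pass from $D(t_0,\emptyset)$ to $D(t_1,\emptyset)$ in steps, each deleting one minimal member from $U$. A step affects only the sets $(y,z)$ with one prescribed value of $y^*$. That value determines which blocks lie in $y$. So a step changes $\operatorname{val}$ by at most $n(15/16)^{m_1}\le n^{-2}$.

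Take the first down-set in this sequence whose value is at least $\nu$. For it, (13) gives $um\,p_t=\frac83+o(1)$. ∎

### A.9. Proof of Lemma 7

A good set $y$ enables every element of $V$, so $S^*=S$ for each switch $S=(y,z)$. Adding an element of $Z$ to $S$ increases $|z\cap Z(y)|$. Adding an element of $Y$ increases $\tau$, because none of the truncations at $\pm\ell_j$ has been reached. So $S$ is maximal in $D$. Since $\big||z|-t\big|\le M$, formula (11) gives $g(S)=(1+o(1))\gamma$.

For uniform $y$, the number $|y\cap Y_j|$ has mean $2m_j$ and variance $m_j$. By Chebyshev's inequality and independence, the fraction of good sets is at least
$$\tfrac1{16}(3/4)^r-n^{-4}\ge2(\ln n)^{-1/2}$$
for large $n$, because $\log_2\frac43<\frac12$. By (12), each good $y$ gives $(1+o(1))p_t2^m$ switches. ∎

### A.10. Proof of Lemma 8

Put $k_0=t-M-1$, so that $k_0\ge m/2+\sqrt m$. Let $H=\{z\subseteq Z:|z|\le k_0\}$. Then $|H|\ge2^{m-1}$. We need an auxiliary estimate.

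**Lemma 9.** *There is an absolute constant $\eta>0$ with the following property. Let a down-set in $\operatorname{pow}Z$ contain a fraction $f_k$ of the $k$-subsets of $Z$, and a fraction $f$ of $H$. If $k$ is the size of a uniform member of $H$, then $\operatorname{Cov}(f_k,k)\le-\eta f(1-f)$.*

*Proof.* Let $k'$ be an independent copy of $k$. Since $f_k$ is non-increasing and has mean $f$,
$$\Gamma:=-\operatorname{Cov}(f_k,k)=\tfrac12\mathbb E\big[|f_k-f_{k'}|\,|k-k'|\big]\ge\tfrac12\mathbb E|f_k-f_{k'}|\ge\tfrac12\mathbb E|f_k-f|.$$
Put $k_1=\lfloor m/2-\sqrt m\rfloor$, $k_2=\lfloor m/2\rfloor$, $a=f_{k_1}$ and $b=f_{k_2}$. By the central limit theorem, each of the events $k\le k_1$ and $k\ge k_2$ has probability at least an absolute constant $\eta_0>0$. Hence
$$\Gamma\ge\tfrac12\eta_0\max\{a-f,\ f-b\},\qquad\Gamma\ge\eta_0^2(a-b)(k_2-k_1).$$
If $a-f\ge(1-f)/2$ or $f-b\ge f/2$, the first bound suffices. Otherwise $b>f/2$ and $1-b\ge1-a>(1-f)/2$. By (R2),
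$$a\ge b^{k_1/k_2}\ge b+b(1-b)(k_2-k_1)/k_2.$$
As $(k_2-k_1)^2\ge k_2$, the second bound gives $\Gamma\ge\eta_0^2f(1-f)/4$. ∎

Now put $P=D\setminus X$, and let $E\subseteq P$ be a down-set. For $y\subseteq Y$, write $E_y$, $P_y$ and $D_y$ for the sections in $\operatorname{pow}Z$. Every $z$ with $|z|<t-\tau(y)$ lies in $P_y$. In particular $H\subseteq P_y$. Define
$$f(y)=|E_y\cap H|/|H|,\qquad v(y)=2^{-m}\sum_{z\in P_y}g(y,z).$$
Then $f$ is decreasing and nonnegative, and $\mathbb Ev=\operatorname{val}(P)$ for uniform $y$.

**Step 1. For every $y$,**
$$2^{-m}\sum_{z\in E_y}g(y,z)-f(y)v(y)\le0.\tag{14}$$

Fix $y$ and write $f=f(y)$. The poset $D_y$ is the product of $\operatorname{pow}(Z\setminus Z(y))$ and the family of subsets of $Z(y)$ of size at most $t-\tau(y)$. By (R4), the fraction $f_k$ of its $k$-element members that lie in $E_y$ is non-increasing in $k$. Since $f$ is an average of $f_0,\dots,f_{k_0}$, we have $f_k\le f$ for $k>k_0$.

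Split the left side of (14) according to $k=|z|$. The function $g(y,z)$ is affine in $k$ with slope $2u$. By Lemma 9, the sizes $k\le k_0$ together contribute
$$2^{-m}|H|\cdot2u\operatorname{Cov}(f_k,k)\le-\eta uf(1-f).$$
For $k>k_0$ we have $g>0$ by (11). So size $k$ contributes at most zero if $P_y$ and $D_y$ have the same $k$-element members.

The only possible exception is $k=t-\tau(y)$ with $y$ good. There $D_y$ contains all $k$-subsets of $Z$, and $P_y$ contains some fraction $\xi$ of them. The section $E_y$ contains a fraction at most $\min\{f,\xi\}$. By (11) and (12), the contribution is at most
$$2\kappa\,(\min\{f,\xi\}-f\xi)\le2\kappa f(1-f).$$
Since $\kappa=o(u)$ by (3) and (4), inequality (14) follows.

**Step 2. If $y$ is typical and $y'\subsetneq y$, then $v(y')\le v(y)$.**

Let $d=|y\setminus y'|\ge1$. Since $P_y\subseteq P_{y'}$ and $|P_y|\ge2^{m-1}$,
$$v(y')-v(y)=-2w(y\setminus y')\,2^{-m}|P_y|+\sigma\le-\varepsilon d+\sigma,\qquad\text{where }\ \sigma=2^{-m}\sum_{z\in P_{y'}\setminus P_y}g(y',z).$$
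Every $z$ in this sum satisfies
$$k_0<t-\tau(y)\le|z|\le t-\tau(y')+|Z\setminus Z(y')|.\tag{15}$$
By (11), $0<g(y',z)\le2u(2|z|-m)$ for $|z|>k_0$. The sequence $p_k(2k-m)$ is decreasing for $k\ge m/2+\sqrt m$. So by (12), each size contributes at most $3\kappa$ to $\sigma$. By (12) and Lemma 6, we also have $\sigma\le2u(m-k_0)p_{k_0}\le3$.

If $d\ge m_1/64$, then $\varepsilon d>3$ by (3), and we are done. Otherwise $|Z\setminus Z(y')|\le d$, because $y$ is typical. We bound $\tau(y)-\tau(y')$ term by term.

* The first and last terms of $\tau$ change by at most $4L+4K+1=O(\ln n)$ in total.
* If $d<m_{j+1}/64$, then $y'$ enables all but at most $d$ elements of $Y_j$. So the $j$-th summand changes by at most $2d$.
* If $d\ge m_{j+1}/64$, the $j$-th summand changes by at most $2\ell_j=O(m_{j+1})=O(d)$.

Thus (15) allows $O(d\ln n)$ sizes. By (4), $\sigma=O(\kappa d\ln n)=o(\varepsilon d)$. This proves Step 2.

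**Step 3. Conclusion.** Put $v^+(y)=\max_{y'\subseteq y}v(y')$. This function is increasing and at least $v$. By Step 2, it equals $v$ on typical sets. Since $|v|\le n$, Lemma 4 gives
$$\mathbb Ev^+\le\operatorname{val}(P)+2n^{-3}\le0.$$
By Step 1 and (R3),
$$\operatorname{val}(E)\le\mathbb E[fv]\le\mathbb E[fv^+]\le\mathbb Ef\cdot\mathbb Ev^+\le0.$$
This completes the proof of Lemma 8. ∎
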